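\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\def\tsp{{\sf T}}

\title{On a nonlinear Kantorovich--Wielandt inequality\\ and the exact worst-case rate of the Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk, Glineur and Taylor showed that a gradient step with exact line search on an $L$-smooth, $\mu$-strongly convex function $f$ contracts the objective gap by $\rho^2$, where $\rho=(L-\mu)/(L+\mu)$, just as for quadratic functions. We ask whether this persists when exact minimization of $f$ is replaced by exact sampling from $e^{-f}$. It does: each update of the two-block Gibbs sampler contracts relative entropy by $\rho^2$. More strongly, two orthogonal projections of a sample satisfy the forward and reverse hypercontractive inequalities of a Gaussian pair with correlation $\rho$. These constants are the best possible.

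We also determine the exact worst case when an arbitrary random set of coordinates is updated. It is the same for minimization and for sampling, and a quadratic function attains it. For three non-orthogonal search directions in the plane, the worst case need not be quadratic.
\end{abstract}

\section{Introduction}

The Kantorovich inequality has two classical readings. In optimization, it gives the rate of Cauchy's steepest descent method on quadratic functions. In statistics, in the equivalent form due to Wielandt, it bounds the correlation between orthogonal projections of a Gaussian vector in terms of the condition number of its covariance matrix \cite{Eaton}. De Klerk, Glineur and Taylor \cite{dKGT} showed that the first reading does not require the function to be quadratic. In this paper we show the same for the second.

\begin{definition}
Let $0<\mu<L$. We write $f\in\F(\R^n)$ if both $f-\frac{\mu}{2}\|\cdot\|^2$ and $\frac{L}{2}\|\cdot\|^2-f$ are convex on $\R^n$. Such an $f$ has a unique minimizer $x_*$, with value $f_*$. Its \emph{Gibbs measure} $\pi$ is the probability measure with density proportional to $e^{-f}$. We put
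\[
\kappa=\frac{\mu}{L},\qquad \rho=\frac{1-\kappa}{1+\kappa},\qquad K(\nu)=\int\log\frac{d\nu}{d\pi}\,d\nu ,
\]
with $K(\nu)=\infty$ if the probability measure $\nu$ has no density.
\end{definition}

Theorem 1.2 of \cite{dKGT} states that a gradient step with exact line search multiplies $f-f_*$ by at most $\rho^2$. Such a step is also a step of alternating minimization over two orthogonal subspaces, because the current point already minimizes $f$ on the hyperplane orthogonal to its gradient. Replacing each minimization by an exact draw leads to the following method.

\begin{center}
\fbox{\parbox{0.8\textwidth}{\small
\textbf{Two-block Gibbs sampler}\\[3pt]
\textbf{Input:} $f\in\F(\R^n)$, a partition $\{1,\dots,n\}=I_1\cup I_2$, a random point with law $\nu_0$.\\[3pt]
\textbf{for} $i=0,1,\ldots$\\
\hspace*{0.6cm} let $S=I_1$ if $i$ is even and $S=I_2$ if $i$ is odd;\\
\hspace*{0.6cm} redraw the coordinates in $S$ from their conditional law under $\pi$ given the others;\\
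\hspace*{0.6cm} let $\nu_{i+1}$ be the law of the new point.}}
\end{center}

Its worst-case rate turns out to be that of exact line search.

\begin{theorem}\label{th:gibbs}
For every $f\in\F(\R^n)$, the two-block Gibbs sampler satisfies
\[
K(\nu_{i+1})\le\left(\frac{L-\mu}{L+\mu}\right)^2K(\nu_i),\qquad i=1,2,\ldots
\]
\end{theorem}

This is an endpoint case of our main inequality. To include subspaces that are not quite orthogonal, we use the constants that govern the noisy gradient method in \cite[Theorem 5.1]{dKGT}:
\[
\kappa_\varepsilon=\kappa\,\frac{1-\varepsilon}{1+\varepsilon},\qquad \rho_\varepsilon=\frac{1-\kappa_\varepsilon}{1+\kappa_\varepsilon}\qquad(0\le\varepsilon<1).
\]
We write $\|V\|_r=(\E|V|^r)^{1/r}$ for all $r>0$.

\begin{theorem}\label{th:main}
Let $f\in\F(\R^n)$ and $Z\sim\pi$. Let $E_1,E_2$ be nonzero subspaces such that $|e_1^\tsp e_2|\le\varepsilon<1$ for all unit vectors $e_1\in E_1$, $e_2\in E_2$. Let $X,Y$ be the orthogonal projections of $Z$ onto $E_1,E_2$. If $r,s>0$ and $(r-1)(s-1)\ge\rho_\varepsilon^2$, then
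\begin{align}
\E[\varphi(X)\psi(Y)]&\le\|\varphi(X)\|_r\,\|\psi(Y)\|_s\qquad\text{if } r,s>1,\label{eq:fwd}\\
\E[\varphi(X)\psi(Y)]&\ge\|\varphi(X)\|_r\,\|\psi(Y)\|_s\qquad\text{if } r,s<1,\label{eq:rev}
\end{align}
for all measurable $\varphi,\psi\ge0$ for which these norms are finite.
\end{theorem}

Both theorems are tight on the quadratic function used in \cite{dKGT}.

\begin{example}\label{ex:quad}
Let $f(z)=\frac12(\mu z_1^2+Lz_2^2)$ and $e_\pm=\bigl(\sqrt{(1+\varepsilon)/2},\,\pm\sqrt{(1-\varepsilon)/2}\bigr)^\tsp$, so that $e_+^\tsp e_-=\varepsilon$. Scaling $e_\pm^\tsp Z$ to unit variance gives Gaussian variables $G_\pm$ with correlation $\rho_\varepsilon$. For $\varphi=\exp(t_1G_+)$ and $\psi=\exp(t_2G_-)$,
\[
2\log\frac{\|\varphi\|_r\|\psi\|_s}{\E[\varphi\psi]}=(r-1)t_1^2-2\rho_\varepsilon t_1t_2+(s-1)t_2^2 .
\]
This form is indefinite if $(r-1)(s-1)<\rho_\varepsilon^2$, and then both \eqref{eq:fwd} and \eqref{eq:rev} fail.

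Now take $\varepsilon=0$ and use coordinates along $e_\pm$, in which $f(x)=\frac{L+\mu}{4}(x_1^2-2\rho x_1x_2+x_2^2)$. The translate of $\pi$ by $x$ has relative entropy $f(x)$. If $\nu_0$ is the translate by $(0,1)$, then $\nu_1,\nu_2,\nu_3,\ldots$ are the translates by $(\rho,1)$, $(\rho,\rho^2)$, $(\rho^3,\rho^2),\ldots$ Thus equality holds in Theorem \ref{th:gibbs} at every step.\qed
\end{example}

The case $r=s$ gives the nonlinear form of Wielandt's inequality.

\begin{corollary}\label{cor:corr}
In the setting of Theorem \ref{th:main}, any two nonconstant square-integrable variables $\varphi(X)$ and $\psi(Y)$ have correlation at most $\rho_\varepsilon$. Moreover, for Borel sets $A_1,A_2$ and $m=\Pr(X\in A_1)\Pr(Y\in A_2)$,
\[
m^{1/(1-\rho_\varepsilon)}\le\Pr(X\in A_1,\ Y\in A_2)\le m^{1/(1+\rho_\varepsilon)} .
\]
\end{corollary}

In Section \ref{sec:random} we go beyond two blocks. Theorem \ref{th:random} gives the exact worst case for every probability distribution on the sets of coordinates to be updated, both for exact minimization and for exact sampling.

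For quadratic $f$, Theorem \ref{th:main} follows by combining Wielandt's inequality with the hypercontractivity theorems of Nelson \cite{Nelson} and Borell \cite{Borell}. For non-quadratic $f$, the closest work is that of Ascolani, Lavenant and Zanella \cite{ALZ}. On $\F$, their theorem gives the entropy contraction factor $1-\kappa/M$ when one of $M$ disjoint blocks is chosen uniformly at random. It was carried over to two alternating blocks by Ascolani and Zanella \cite{AZ}, and to non-uniform choices by Power \cite{Power}. These works only need smoothness block by block, so they also cover functions that we do not.

In the setting of Theorem \ref{th:gibbs}, the inequality of \cite{ALZ} gives the factor $1-\kappa$. This is also the classical factor for exact line search that \cite{dKGT} improved to $\rho^2\approx1-4\kappa$. We know of no earlier statement of the sharp constant for non-Gaussian measures in this class, nor of the reverse inequality \eqref{eq:rev} for them. For Gaussian measures with overlapping blocks, see Caputo and Salez \cite{CS}.

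We take from \cite{ALZ} the idea of using triangular transport to pass from inequalities for $f$ to inequalities for $K$. The new ingredients are the sharp inequality for $f$ in Lemma \ref{lem:key}, and the proof in Section \ref{sec:random} that it always reaches the quadratic worst case.

\section{Background results}

\subsection{Relative entropy and Gibbs updates}

For $J\subseteq\{1,\dots,n\}$, let $K_J(\nu)$ be the relative entropy of the $J$-marginal of $\nu$ with respect to that of $\pi$. Let $P_S$ be the Markov kernel that redraws the coordinates in $S$ from their conditional law under $\pi$. On $L^2(\pi)$ it is an orthogonal projection. The chain rule gives
\begin{equation}\label{eq:chain}
0\le K_J(\nu)\le K(\nu),\qquad K(\nu P_S)=K_{S^c}(\nu).
\end{equation}
We also use the variational principle, for $\pi$ and for its marginals: if $g$ is bounded, then
\begin{equation}\label{eq:var}
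\int g\,d\nu-K(\nu)\le\log\int e^g\,d\pi,\qquad\text{with equality if } d\nu\propto e^g\,d\pi .
\end{equation}
Applying this to truncations of $\mu\|z\|^2/4$ shows that $\nu$ has finite second moments if $K(\nu)<\infty$. For $Z\sim\nu$ with a density and finite second moments,
\begin{equation}\label{eq:free}
K(\nu)=\E f(Z)-H(Z)+\log\int e^{-f},
\end{equation}
where $H(Z)\in[-\infty,\infty)$ is the differential entropy.

\subsection{Interpolation along the Knothe--Rosenblatt coupling}

We need McCann's displacement convexity theorem \cite{McCann} in dimension one. Let $q_0,q_1$ be the quantile functions of two absolutely continuous laws with finite second moments, let $T$ be uniform on $(0,1)$, and let $d\in[0,1]$. Then $(1-d)q_0(T)+dq_1(T)$ has a density, and its entropy is at least $(1-d)H(q_0(T))+dH(q_1(T))$.

\begin{lemma}\label{lem:knothe}
Let $K(\nu^0),K(\nu^1)<\infty$. There are random vectors $Z^0\sim\nu^0$ and $Z^1\sim\nu^1$ such that, for every $d\in[0,1]^n$, the vector $Z^d=Z^0+\diag(d)(Z^1-Z^0)$ has a density and
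\[
H(Z^d)\ge\sum_{j=1}^n\Bigl((1-d_j)H(Z^0_j\mid Z^0_{<j})+d_jH(Z^1_j\mid Z^1_{<j})\Bigr).
\]
All terms on the right are finite.
\end{lemma}

\begin{proof}
Let $T_1,\dots,T_n$ be independent and uniform on $(0,1)$. For $k=0,1$, define $Z^k_j$ recursively as the $T_j$-quantile of the conditional law under $\nu^k$ of coordinate $j$, given that the earlier coordinates equal $Z^k_{<j}$. Then $Z^k\sim\nu^k$.

Second moments are finite, so none of the conditional entropies in this proof equals $+\infty$. The sum $\sum_jH(Z^k_j\mid Z^k_{<j})=H(Z^k)$ is finite by \eqref{eq:free}, and hence so is each of its terms.

By McCann's theorem, $Z^d_j$ has a conditional density given $T_{<j}$, and $H(Z^d_j\mid T_{<j})$ is at least the $j$th summand in the statement. Since $Z^d_{<j}$ is a function of $T_{<j}$, the variable $Z^d_j$ also has a conditional density given $Z^d_{<j}$. Thus $Z^d$ has a density, and
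\[
H(Z^d)=\sum_jH(Z^d_j\mid Z^d_{<j})\ge\sum_jH(Z^d_j\mid T_{<j}).\qedhere
\]
\end{proof}

\section{A convexity inequality with coordinatewise steps}

Convexity controls $f$ on the segment between two points. We need control on the box that they span, where different coordinates move by different fractions.

\begin{definition}
Let $D=\diag(\delta_1,\dots,\delta_n)$ be a random matrix on a finite probability space, with $0\le\delta_j\le1$ and $\E D=\theta I$. We call $D$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E f\bigl(x+D(y-x)\bigr)\le(1-\theta)f(x)+\theta f(y)\qquad\text{for all } f\in\F(\R^n),\ x,y\in\R^n .
\end{equation}
\end{definition}

\subsection{A criterion for admissibility}

For $[0,1]$-valued random variables $\alpha,\beta$ with mean $\theta$, put
\[
B(\alpha,\beta)=\E[\alpha(1-\beta)]=\theta-\E[\alpha\beta].
\]
This quantity is nonnegative, symmetric, and affine in each argument.

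\begin{lemma}\label{lem:key}
Let $\sigma,\delta_1,\dots,\delta_n$ be $[0,1]$-valued random variables with mean $\theta$ on a finite probability space. If $B(\sigma,\sigma)>0$ and
\begin{equation}\label{eq:ball}
(1-\kappa)\,B(\sigma,\delta_j)^2\le B(\sigma,\sigma)\,B(\delta_j,\delta_j),\qquad j=1,\dots,n,
\end{equation}
then $D=\diag(\delta_1,\dots,\delta_n)$ is admissible.
\end{lemma}

\begin{proof}
Note that $0<\theta<1$. Given the outcome $\omega$, toss a coin $\xi\in\{0,1\}$ with $\Pr(\xi=1\mid\omega)=\sigma(\omega)$, and set
\[
\zeta_j=\delta_j+c_j(\xi-\sigma),\qquad c_j=\frac{B(\sigma,\delta_j)}{B(\sigma,\sigma)} .
\]
Clearly $\E[\zeta_j\mid\omega]=\delta_j$, so $\E\zeta_j=\theta$. Also $\E[\zeta_j\xi]=\E[\delta_j\sigma]+c_jB(\sigma,\sigma)=\theta$. As $\Pr(\xi=1)=\theta$, these two identities give $\E[\zeta_j\mid\xi]=\xi$.

With $\Delta=y-x$, define
\[
U=x+\xi\Delta,\qquad V=x+D\Delta,\qquad W=x+\diag(\zeta)\Delta .
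\]
Then $\E[W\mid\omega]=V$ and $\E[W\mid\xi]=U$. Apply the strong convexity inequality at $V$ and the smoothness inequality at $U$. The gradient terms have mean zero, so
\[
\E f(V)+\frac\mu2\,\E\|W-V\|^2\le\E f(W)\le\E f(U)+\frac L2\,\E\|W-U\|^2 .
\]
Let $t_j=\E(\zeta_j-\delta_j)^2=c_j^2B(\sigma,\sigma)$. Then
\[
\E(\zeta_j-\xi)^2=\E\zeta_j^2-\theta=\E\delta_j^2+t_j-\theta=t_j-B(\delta_j,\delta_j).
\]
Therefore
\[
\E f(V)-\E f(U)\le\frac L2\sum_j\Delta_j^2\bigl((1-\kappa)t_j-B(\delta_j,\delta_j)\bigr),
\]
which is nonpositive by \eqref{eq:ball}. Finally, $\E f(U)=(1-\theta)f(x)+\theta f(y)$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $\alpha,\beta$ be $[0,1]$-valued with mean $\theta$ on a finite probability space. Suppose that $B(\alpha,\alpha)$ and $B(\beta,\beta)$ are positive and that
\begin{equation}\label{eq:two}
\rho^2B(\alpha,\beta)^2\le B(\alpha,\alpha)\,B(\beta,\beta).
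\end{equation}
Then the matrix with $\delta_j=\alpha$ for $j\in I_1$ and $\delta_j=\beta$ for $j\in I_2$ is admissible.
\end{corollary}

\begin{proof}
Write $B(\alpha,\alpha)=\ell_1^2$, $B(\beta,\beta)=\ell_2^2$ and $B(\alpha,\beta)=C\ell_1\ell_2$, with $\ell_1,\ell_2>0$ and $0\le C\le1/\rho$. Take $\sigma=(\ell_2\alpha+\ell_1\beta)/(\ell_1+\ell_2)$ and $h=\ell_1\ell_2/(\ell_1+\ell_2)$. Then
\[
B(\sigma,\alpha)=h\ell_1(1+C),\qquad B(\sigma,\beta)=h\ell_2(1+C),\qquad B(\sigma,\sigma)=2h^2(1+C).
\]
So \eqref{eq:ball} reads $(1-\kappa)(1+C)\le2$, which is equivalent to $C\le1/\rho$.
\end{proof}

\subsection{From function values to relative entropy}

\begin{lemma}\label{lem:lift}
Let $D$ be admissible with mean $\theta I$, and let $K(\nu^0),K(\nu^1)<\infty$. For each outcome $\omega$, let $\nu^\omega$ be the law of the vector $Z^d$ of Lemma \ref{lem:knothe}, with $d_j=\delta_j(\omega)$. Then
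\[
\E_\omega K(\nu^\omega)\le(1-\theta)K(\nu^0)+\theta K(\nu^1).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:free}. For the terms involving $f$, integrate \eqref{eq:adm} with $(x,y)=(Z^0,Z^1)$. For the entropy terms, average Lemma \ref{lem:knothe} over $\omega$. Since every $\delta_j$ has mean $\theta$, the resulting lower bound is $(1-\theta)H(Z^0)+\theta H(Z^1)$.
\end{proof}

\section{Proofs of Theorems \ref{th:gibbs} and \ref{th:main}}\label{sec:proof}

We first let $\varepsilon=0$ and let $X,Y$ be the coordinate blocks $I_1,I_2$. Write $K_1,K_2$ for $K_{I_1},K_{I_2}$. Put $a=1/r$, $b=1/s$ and $c=a+b-1$. The hypothesis on $r,s$ becomes
\begin{equation}\label{eq:ab}
(1-a)(1-b)\ge\rho^2ab .
\end{equation}
We may assume that $\varphi,\psi$ are bounded and bounded away from zero: otherwise replace $\varphi$ by $\min(\varphi,N)+t$, likewise $\psi$, and let $t\downarrow0$ and then $N\uparrow\infty$. The passage from entropies to norms below is the standard duality; see \cite{CC,LCCV}.

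\paragraph{The forward inequality.}
Here $0<a,b<1$. We claim that, whenever $K(\nu)<\infty$,
\begin{equation}\label{eq:ribbon}
aK_1(\nu)+bK_2(\nu)\le K(\nu).
\end{equation}
If $c\le0$, this follows from \eqref{eq:chain}. If $c>0$, let
\begin{equation}\label{eq:choice}
(\alpha,\beta)=\begin{cases}(0,\ c/a)&\text{with probability } a/(a+b),\\ (c/b,\ 0)&\text{with probability } b/(a+b).\end{cases}
\end{equation}
Both variables lie in $[0,1]$ and have mean $\theta=c/(a+b)$, and
\[
B(\alpha,\beta)=\theta,\qquad B(\alpha,\alpha)=\theta\,\frac{1-a}{b},\qquad B(\beta,\beta)=\theta\,\frac{1-b}{a}.
\]
Thus \eqref{eq:two} is exactly \eqref{eq:ab}. Apply Lemma \ref{lem:lift} with $\nu^0=\nu$ and $\nu^1=\pi$. In the first outcome the block $I_1$ does not move, so $K(\nu^\omega)\ge K_1(\nu)$. In the second, $K(\nu^\omega)\ge K_2(\nu)$. Since $1-\theta=1/(a+b)$, we obtain \eqref{eq:ribbon}.

Now take $d\nu\propto\varphi\psi\,d\pi$. By \eqref{eq:var} and \eqref{eq:ribbon},
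\begin{align*}
\log\E[\varphi\psi]&=\int\log(\varphi\psi)\,d\nu-K(\nu)\\
&\le a\Bigl(\int\log\varphi^r\,d\nu-K_1(\nu)\Bigr)+b\Bigl(\int\log\psi^s\,d\nu-K_2(\nu)\Bigr)\le a\log\E\varphi^r+b\log\E\psi^s .
\end{align*}
This is \eqref{eq:fwd}.

\paragraph{The reverse inequality.}
Here $a,b>1$. Let
\[
(\alpha,\beta)=\begin{cases}(0,\ 1)&\text{with probability } 1/(a+b),\\ (b/c,\ (b-1)/c)&\text{with probability } c/(a+b).\end{cases}
\]
Both variables lie in $[0,1]$ and have mean $\theta=b/(a+b)$, and
\[
B(\alpha,\beta)=\frac{ab}{c(a+b)},\qquad B(\alpha,\alpha)=\frac{(a-1)b}{c(a+b)},\qquad B(\beta,\beta)=\frac{a(b-1)}{c(a+b)} .
\]
Again \eqref{eq:two} is exactly \eqref{eq:ab}. Apply Lemma \ref{lem:lift} with $d\nu^0\propto\varphi^r\,d\pi$ and $d\nu^1\propto\psi^s\,d\pi$. The first outcome yields a law $\nu$ with the $I_1$-marginal of $\nu^0$ and the $I_2$-marginal of $\nu^1$. Dropping the nonnegative term of the second outcome gives $K(\nu)\le aK(\nu^0)+bK(\nu^1)$. By \eqref{eq:var},
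\begin{align*}
\log\E[\varphi\psi]&\ge\int\log(\varphi\psi)\,d\nu-K(\nu)\\
&\ge a\Bigl(\int\log\varphi^r\,d\nu^0-K(\nu^0)\Bigr)+b\Bigl(\int\log\psi^s\,d\nu^1-K(\nu^1)\Bigr)=a\log\E\varphi^r+b\log\E\psi^s .
\end{align*}
This is \eqref{eq:rev}.

\paragraph{General subspaces.}
Let the columns of $M_1,M_2,M_3$ be orthonormal bases of $E_1$, $E_2$ and $(E_1+E_2)^\perp$. Since $E_1\cap E_2=\{0\}$, the matrix $M=[M_1\ M_2\ M_3]$ is square, and $\|M^\tsp M-I\|=\|M_1^\tsp M_2\|\le\varepsilon$. The law of $M^\tsp Z$ is the Gibbs measure of $z\mapsto f(M^{-\tsp}z)$. This function lies in $\mathcal F_{\mu/(1+\varepsilon),\,L/(1-\varepsilon)}(\R^n)$, a class with ratio $\kappa_\varepsilon$. Now $X$ is a function of the first $\dim E_1$ coordinates of $M^\tsp Z$, and $Y$ is a function of the others. The case already treated therefore proves Theorem \ref{th:main}.\qed

\begin{proof}[Proof of Theorem \ref{th:gibbs}]
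Assume $K(\nu_i)<\infty$ and, by symmetry, that $I_2$ was the last block redrawn. By \eqref{eq:chain}, $K(\nu_i)=K_1(\nu_i)$ and $K(\nu_{i+1})=K_2(\nu_i)$. Given $b\in(0,1)$, choose $a\in(0,1)$ with equality in \eqref{eq:ab}. Then \eqref{eq:ribbon} gives
\[
K(\nu_{i+1})\le\frac{1-a}{b}\,K(\nu_i)\le\frac{\rho^2}{1-b}\,K(\nu_i),
\]
and we let $b\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:corr}]
For the sets, use indicator functions and $r=s=1\pm\rho_\varepsilon$. For the correlation, by approximation we may take $\varphi,\psi$ bounded, centered and of unit variance. Apply \eqref{eq:fwd} to $1+t\varphi$ and $1+t\psi$ with $r=s=1+\rho_\varepsilon$. This gives $1+t^2\E[\varphi\psi]\le1+\rho_\varepsilon t^2+o(t^2)$ as $t\to0$.
\end{proof}

\subsection{Remarks on the proofs}

\begin{itemize}
\item The argument contains the result of \cite{dKGT}. Use \eqref{eq:choice} directly in \eqref{eq:adm}, with $y=x_*$. This gives $a(f_1-f_*)+b(f_2-f_*)\le f(x)-f_*$, where $f_k$ is the minimum of $f$ with block $k$ held at its value in $x$. If the first block is the direction of $\nabla f(x)$, then $f_1=f(x)$, and $f_2$ is the value after an exact line search. Letting $b\downarrow0$ as above gives the factor $\rho^2$. The idea of treating $\varepsilon>0$ by a change of metric appears, for descent methods, in \cite{UV}.

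\item The formula $\cosh\operatorname{dist}(\alpha,\beta)=B(\alpha,\beta)/\sqrt{B(\alpha,\alpha)B(\beta,\beta)}$ defines the Klein metric of hyperbolic space. Condition \eqref{eq:ball} places all $\delta_j$ in a ball of radius $\operatorname{artanh}\sqrt\kappa$ around $\sigma$. The constant $1/\rho$ is the hyperbolic cosine of the diameter of that ball.

\item Inequality \eqref{eq:adm} also holds for any sum $\sum_jh_j(x_j)$ of convex functions $h_j:\R\to\R$. Such a nonsmooth term may therefore be added to $f$ in Theorem \ref{th:gibbs}, in Theorem \ref{th:main} for disjoint coordinate blocks, and in Theorem \ref{th:random} below, with no change in the constants.
\end{itemize}

\section{Extension to randomly chosen blocks}\label{sec:random}

Let $S$ be any random subset of $\{1,\dots,n\}$ with $p_j=\Pr(j\in S)>0$ for all $j$. Its possible values may overlap. Exact minimization over the coordinates in $S$ gives the value
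\[
f^S(x)=\min\{f(y):\ y_j=x_j\text{ for } j\notin S\},
\]
and exact sampling gives the random-scan Gibbs sampler $P=\E P_S$.

For $q(x)=\frac12x^\tsp Qx$ with $Q\succ0$, let $Q_S$ be $Q$ with the rows and columns outside $S$ set to zero, and let $Q_S^\dagger$ be its pseudoinverse. The minimization step moves $x$ to $x-Q_S^\dagger Qx$. The least expected relative decrease is therefore the familiar quantity (see e.g.\ \cite{QRTF})
\[
\theta(Q)=1-\max_{x\ne0}\frac{\E q^S(x)}{q(x)}=\lambda_{\min}\bigl(\E[Q_S^\dagger]\,Q\bigr)>0 .
\]
Define
\begin{equation}\label{eq:theta}
\theta_*=\min\bigl\{\theta(LI-vv^\tsp):\ \|v\|^2\le L-\mu\bigr\}.
\end{equation}

\begin{theorem}\label{th:random}
For every $f\in\F(\R^n)$:
\begin{enumerate}
\item[(a)] $\E f^S(x)-f_*\le(1-\theta_*)(f(x)-f_*)$ for all $x$;
\item[(b)] $\E K(\nu P_S)\le(1-\theta_*)K(\nu)$ for all $\nu$ with $K(\nu)<\infty$;
\item[(c)] $\|P^N\varphi\|_{L^2(\pi)}\le(1-\theta_*)^N\|\varphi\|_{L^2(\pi)}$ for all $N\ge1$ and all centered $\varphi\in L^2(\pi)$.
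\end{enumerate}
A single quadratic function in $\F(\R^n)$ shows that all three bounds are tight.
\end{theorem}

By convexity of $K$, part (b) also bounds $K(\nu P)$. The theorem rests on the following lemma.

\begin{lemma}\label{lem:exist}
For every $\theta\in(0,\theta_*)$ there is an admissible matrix $D=D(S)$ with mean $\theta I$ such that $\delta_j=0$ whenever $j\notin S$.
\end{lemma}

\begin{proof}
Taking $v=0$ in \eqref{eq:theta} shows that $\theta<\min_jp_j$. Let $\Sigma$ be the compact convex set of $[0,1]$-valued functions of $S$ with mean $\theta$. For $\sigma\in\Sigma$ put
\[
k_j=\frac{\E[\sigma\ind_{j\notin S}]}{p_j-\theta}\ge0,\qquad \delta_j=\frac{\sigma+k_j}{1+k_j}\,\ind_{j\in S},\qquad C_j=(1+k_j)B(\sigma,\delta_j).
\]
Since $\E[\sigma\ind_{j\in S}]+k_jp_j=(1+k_j)\theta$, we have $\delta_j\in\Sigma$.

\emph{Reduction to a convex problem.} If $j\in S$, then $1-\delta_j=(1-\sigma)/(1+k_j)$. Hence $B(\delta_j,\delta_j)=B(\sigma,\delta_j)/(1+k_j)$, and so $B(\sigma,\delta_j)^2=C_jB(\delta_j,\delta_j)$. Condition \eqref{eq:ball} thus holds as soon as
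\[
G_j(\sigma):=(1-\kappa)C_j-B(\sigma,\sigma)\le0\qquad\text{for all } j .
\]
Expanding the definition of $C_j$ gives
\begin{equation}\label{eq:Cj}
C_j=\theta-\E[\sigma^2\ind_{j\in S}]+(p_j-\theta)k_j^2 ,
\end{equation}
and therefore
\[
G_j(\sigma)=(1-\kappa)(p_j-\theta)k_j^2+\E\bigl[\sigma^2\bigl(1-(1-\kappa)\ind_{j\in S}\bigr)\bigr]-\kappa\theta .
\]
As $k_j$ is linear in $\sigma$, each $G_j$ is convex and continuous. By the minimax theorem, some $\sigma\in\Sigma$ has $G_j(\sigma)\le0$ for all $j$, provided that for every probability vector $w$ some $\sigma\in\Sigma$ has $\sum_jw_jG_j(\sigma)\le0$.

\emph{A fixed point.} Fix $w$. By Brouwer's theorem there is $\sigma\in\Sigma$ with
\begin{equation}\label{eq:fix}
\sigma=\frac1\lambda\sum_jw_j(1+k_j)\delta_j,\qquad\lambda=\sum_jw_j(1+k_j),
\end{equation}
because the right-hand side is a convex combination of elements of $\Sigma$ and is continuous in $\sigma$. At this point $\sum_jw_jC_j=\lambda B(\sigma,\sigma)$, so
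\[
\sum_jw_jG_j(\sigma)=\bigl((1-\kappa)\lambda-1\bigr)B(\sigma,\sigma).
\]
It suffices to show that $(1-\kappa)\lambda\le1$.

Suppose not. Put $u_j=\sqrt{w_j}$ and $Q=L(I-uu^\tsp/\lambda)$. Since $L/\lambda<L-\mu$, this is one of the matrices in \eqref{eq:theta}. Let $x_j=(1+k_j)u_j$ and $x'=(I-D)x$, where $D=\diag(\delta_1,\dots,\delta_n)$. By \eqref{eq:fix}, $u^\tsp x'=\lambda(1-\sigma)$. For $j\in S$ we have $x'_j=(1-\sigma)u_j$, and hence $(Qx')_j=0$. For $j\notin S$ we have $x'_j=x_j$. So $x'$ is the exact minimizer of $q$ over the coordinates in $S$, and $(x-x')^\tsp Qx'=0$. Consequently
\[
\E q^S(x)=\tfrac12\,x^\tsp Q\,\E x'=(1-\theta)q(x).
\]
As $x\neq0$, this gives $\theta(Q)\le\theta<\theta_*$, a contradiction.

\emph{Conclusion.} Take $\sigma$ with $G_j(\sigma)\le0$ for all $j$. If $B(\sigma,\sigma)>0$, Lemma \ref{lem:key} applies. If $B(\sigma,\sigma)=0$, then every $C_j$ is zero, so every $k_j$ is zero by \eqref{eq:Cj}. In that case $D=\sigma I$, which is admissible by convexity.
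\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
Take $D$ from Lemma \ref{lem:exist}. It moves only coordinates in $S$, so \eqref{eq:adm} with $y=x_*$ gives (a) with $\theta$ in place of $\theta_*$. Next apply Lemma \ref{lem:lift} with $\nu^0=\nu$ and $\nu^1=\pi$. The law obtained in outcome $S$ has the same $S^c$-marginal as $\nu$. By \eqref{eq:chain}, its relative entropy is at least $K(\nu P_S)$, which gives (b) with $\theta$. Now let $\theta\uparrow\theta_*$.

For (c), apply (b) to $d\nu=(1+t\varphi)\,d\pi$ with $\varphi$ bounded and centered. The terms of order $t^2$ give
\[
\langle\varphi,P\varphi\rangle=\E\|P_S\varphi\|^2\le(1-\theta_*)\|\varphi\|^2\qquad\text{in } L^2(\pi).
\]
Since $P$ is self-adjoint and positive semidefinite, (c) follows by density.

For tightness, let $Q$ attain \eqref{eq:theta}, let $f=q$, and choose $x\ne0$ with $\E[Q_S^\dagger]Qx=\theta_*x$. Equality holds in (a) at $x$. If $\nu$ is the translate of $\pi$ by $x$, then $\nu P_S$ is its translate by $x-Q_S^\dagger Qx$. So $K(\nu)=q(x)$ and $K(\nu P_S)=q^S(x)$, and equality holds in (b). Finally, $\varphi(z)=x^\tsp Qz$ satisfies $P\varphi=(1-\theta_*)\varphi$.
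\end{proof}

\begin{corollary}
If $S$ always has $m$ elements, $0<m<n$, and all $p_j$ are equal, then
\[
\theta_*=\frac{m\mu}{m\mu+(n-m)L}.
\]
\end{corollary}

\begin{proof}
Call this number $\theta$ and let $p=m/n$. For $\sigma\equiv\theta$ and $\delta_j=(\theta/p)\ind_{j\in S}$, condition \eqref{eq:ball} reads $(1-\kappa)(1-\theta)\le1-\theta/p$, and it holds with equality. Hence $\theta_*\ge\theta$. Conversely, let $x$ be the all-ones vector and $Q=LI-\frac{L-\mu}{n}xx^\tsp$. For every $S$, the relative decrease at $x$ is $p\mu/(L-(L-\mu)p)=\theta$.
\end{proof}

On $\F$, the analysis of arbitrary samplings in \cite{QRTF} gives the factor $1-\kappa\min_jp_j$ in (a). For $m=1$ and large $n$ this is close to the truth. For $m=n-1$ it stays above $1-\kappa$, whereas the exact factor $L/(L+(n-1)\mu)$ tends to zero as $n$ grows.

One might now expect quadratic functions to be worst for exact line search along any random direction. Three directions in the plane suffice to disprove this.

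\begin{example}\label{ex:three}
Fix $p_1>p_2>0$ with $p_1+p_2=1$. In $\R^2$, search along the coordinate vectors $e_1,e_2$ or along a unit vector $d$, with probabilities $(1-t)p_1$, $(1-t)p_2$ and $t$. Let
\[
R_e(f,x)=\frac{f(x)-\min_\gamma f(x+\gamma e)}{f(x)-f_*},\qquad R=p_1R_{e_1}+p_2R_{e_2}.
\]
The expected relative decrease is $(1-t)R+tR_d$.

For a quadratic with Hessian $Q$, the minimum of $R$ over $x$ is the smaller root $\theta$ of $(p_1-\theta)(p_2-\theta)=\tau^2p_1p_2$, where $\tau^2=Q_{12}^2/(Q_{11}Q_{22})$. If $\mu I\preceq Q\preceq LI$, then
\[
1-\tau^2\ge\frac{4\det Q}{(\operatorname{tr}Q)^2}\ge1-\rho^2,
\]
with equality throughout only for $q_\pm(z)=\frac{L+\mu}4(z_1^2\mp2\rho z_1z_2+z_2^2)$. So on the compact set of such $Q$ and unit vectors $x$, the minimum $\theta_0$ of $R$ is attained only at two mirror-image pairs $(q_+,x_+)$ and $(q_-,x_-)$, up to the sign of $x$.

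Here $x_+$ has positive entries, and so does $g=\nabla q_+(x_+)$, which is a positive multiple of $\diag(p_1,p_2)^{-1}x_+$. Also $\nabla q_-(x_-)=(g_1,-g_2)^\tsp$. Since $p_1\ne p_2$, the vector $g$ is not parallel to the eigenvector $u=(1,1)^\tsp/\sqrt2$. We can therefore choose $d$, nearly orthogonal to $g$, such that
\[
g^\tsp d<0,\qquad u^\tsp d>0,\qquad R_d(q_+,x_+)<R_d(q_-,x_-).
\]
By compactness, the least expected relative decrease over all quadratics in $\F(\R^2)$ is
\begin{equation}\label{eq:quadworst}
(1-t)\theta_0+tR_d(q_+,x_+)+o(t)\qquad(t\downarrow0).
\end{equation}
Now let
\[
f(z)=q_+(z)+\frac{L-\mu}{2}\max\{0,\,u^\tsp(z-x_+)\}^2 .
\]
The Hessian of $q_+$ is $LI-(L-\mu)uu^\tsp$, so $f\in\F(\R^2)$. We have $f\ge q_+$, with equality at $0$ and at $x_+$, and hence $R(f,x_+)\le\theta_0$. The unique minimizer of $q_+$ on the line $x_++\gamma d$ has $\gamma>0$, and $f>q_+$ there. Thus $R_d(f,x_+)<R_d(q_+,x_+)$. By \eqref{eq:quadworst}, for small $t>0$ the function $f$ is strictly worse than every quadratic in the class.\qed
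\end{example}

\section{Concluding remarks}

The agreement between quadratic and general worst cases found in \cite{dKGT} holds for exact updates of any random set of orthogonal coordinates, whether the update is a minimization or a draw. A single inequality, \eqref{eq:adm}, accounts for both. It involves only function values at points of a box, which is why it can be integrated along a triangular coupling.

Theorems \ref{th:gibbs} and \ref{th:random}(c) are tight for any number of steps. Parts (a) and (b) of Theorem \ref{th:random} are tight for one step, and we do not claim that their $N$th powers are.

Theorem \ref{th:main} also suggests a stronger comparison, which our method does not give. Is $\Pr(X\in A_1,Y\in A_2)$ always at most the corresponding probability for a Gaussian pair with correlation $\rho_\varepsilon$ and two upper half-lines with the same marginal probabilities?

\begin{thebibliography}{99}

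\bibitem{ALZ} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

\bibitem{AZ} F.~Ascolani and G.~Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343, 2025.

\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180:225--234, 1982.

\bibitem{CS} P.~Caputo and J.~Salez. Entropy factorization via curvature. arXiv:2407.13457, 2024.

\bibitem{CC} E.A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 19:373--405, 2009.

\bibitem{dKGT} E.~de Klerk, F.~Glineur, and A.B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. \emph{Optimization Letters}, 11:1185--1199, 2017.

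\bibitem{Eaton} M.L. Eaton. A maximization problem and its application to canonical correlation. \emph{Journal of Multivariate Analysis}, 6:422--425, 1976.

\bibitem{LCCV} J.~Liu, T.A. Courtade, P.~Cuff, and S.~Verd\'u. Information-theoretic perspectives on Brascamp--Lieb inequality and its reverse. arXiv:1702.06260, 2017.

\bibitem{McCann} R.J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128:153--179, 1997.

\bibitem{Nelson} E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem{Power} S.~Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.

\bibitem{QRTF} Z.~Qu, P.~Richt\'arik, M.~Tak\'a\v{c}, and O.~Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. In \emph{Proceedings of ICML}, 2016.

\bibitem{UV} A.~Uschmajew and B.~Vandereycken. A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020, 2021.

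\end{thebibliography}
\end{document}
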